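# Planted Clique in Exponential Random Graphs: Reductions to and from the Erdős–Rényi Model at Every Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Planted clique and planted dense subgraph model the task of finding a small community in a large network. Their conjectured hardness underlies many computational lower bounds in high-dimensional learning. This theory almost always takes the background edges to be independent. A two-way reduction is known for a random graph with extra triangles, when the dependence vanishes asymptotically and the community has fewer than $n^{1/4}$ vertices.

We give polynomial-time reductions in both directions between the Erdős–Rényi model and every dense exponential random graph model (ERGM), with no condition on the signs or sizes of its coefficients. One direction holds for communities of size $k=o(\sqrt n)$ and uses one unplanted sample from the model. The other holds for $k=o(\sqrt{n/\log n})$. For ferromagnetic models with a single dominant phase, including low-temperature and critical ones, the edge density changes by only $o(1)$. The reductions simulate a Gibbs sweep on the unobserved background graph, using a nearly unbiased estimator of its conditional edge probabilities.

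## 1 Introduction

Many learning problems ask for a small structured part of a large noisy data set. Examples include a community in a social network, a bicluster in a gene expression matrix and a sparse principal component. In each case, the known efficient algorithms need a much stronger signal than exhaustive search does.

The main evidence that such gaps are unavoidable comes from the planted clique problem [17, 18]. A clique on $k$ vertices hidden in an Erdős–Rényi graph can be found efficiently when $k$ is of order $\sqrt n$ [1]. Detecting it is conjectured to be hard when $k=o(\sqrt n)$. Average-case reductions carry this conjecture to many other problems [2, 4, 15, 20].

The conjecture concerns independent edges, whereas observed networks have clustering and uneven degrees. The standard statistical description of these effects is the exponential random graph model [13]. Dependence could make a community easier to find, since the community may violate a regularity of the background. It could also make the community harder to find. Bresler, Guo and Polyanskiy [6] asked how far the complexity of a planted problem depends on its noise, and noted that no general technique connects different forms of dependence.

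We give such a technique and use it to answer the question for ERGMs. The main difficulty is that the planted set overwrites edges on which the rest of the graph still depends.

### 1.1 Problem Formulation

Let $E$ be the set of two-element subsets of $[n]$, and identify graphs with vectors in $\{0,1\}^E$. Given a law $\mu$ on graphs, generate independently

$$X\sim\mu,\qquad \mathbf 1_K(u)\overset{iid}{\sim}\mathrm{Bern}(\rho),\qquad \xi_e\overset{iid}{\sim}\mathrm{Bern}(q),$$

and set

$$\widehat X_e=\begin{cases}\xi_e& e\subseteq K,\\ X_e&\text{otherwise.}\end{cases}\tag{1.1}$$

We write $\mathrm{Pl}(\mu)$ for the joint law of $(K,\widehat X)$ and $k=\rho n$ for the expected size of $K$. The case $q=1$ is planted clique. Our reductions never change $\rho$ or $q$.

*Detection* means distinguishing $X$ from $\widehat X$ with total error $o(1)$. *Recovery* means computing $K$ from $\widehat X$ with probability $1-o(1)$. As in [15], the planted set has binomial size. The fixed-size form of the planted clique conjecture implies this form, by keeping a slowly vanishing fraction of the vertices and applying [12].

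An ERGM is specified by fixed simple graphs $F_1,\dots,F_s$, with $e_j\ge1$ edges each, and fixed real numbers $\beta_1,\dots,\beta_s$:

$$\mu_n(x)\propto \exp H(x),\qquad H(x)=n^2\sum_{j=1}^s\beta_j\,t(F_j,x).\tag{1.2}$$

Here $F_1$ is a single edge, and $t(F,x)$ is the fraction of maps $V(F)\to[n]$ that are homomorphisms into $x$. The model is *ferromagnetic* if $\beta_j\ge0$ for all $j\ge2$.

All parameters are known to the reductions. We describe the algorithms in exact arithmetic. Rounding to polynomially many bits adds a negligible error.

## 2 Related Work

For matrices with independent entries, Brennan, Bresler and Huleihel [5] show that computational lower bounds are universal over a wide class of entry distributions. Hirahara and Shimizu [16] prove equivalences among many forms of the planted clique conjecture in Erdős–Rényi graphs. Reductions that remove dependence are rarer. Besides [6], Bresler and Harbuzova [7] give one from the spiked covariance model to the spiked Wigner model. In probability, Hajek and Berger [14] split a bounded-degree Markov random field into white noise and an independent remainder.

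Chatterjee and Diaconis [11] show that a ferromagnetic ERGM is close in cut norm to a constant. We use their theorem in Section 5. It does not itself transfer algorithms, because a single sample can reveal the dependence [8]. Glauber dynamics samples ferromagnetic ERGMs efficiently at high temperature [3]. From a suitable starting point, it also does so at noncritical low temperatures [9].

Several of our tools have earlier forms.

- Unbiased surrogates for quantities computed from corrupted data appear in Loh and Wainwright [19]. Mark, Raskutti and Willett [21] handle a logistic function of partly hidden binary data by truncating its Taylor series and estimating each term without bias. Our estimator (3.3) has this form.
- Murray and Elliott [22] view a Gibbs update as an exchange of randomness with an external stream.
- Lemma B.3 is a variant of the rejection kernels and cloning maps of [4].
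- Guessing clique vertices goes back to [1], and side information about the planted set is studied in [10].

### 2.1 Decorrelation of Random Graphs with Triangles

The closest work is [6]. Its background graph is $G(n,p)$ with each triangle added independently with probability at most $1/(n\log n)$. An edge therefore lies in an added triangle with probability $o(1)$. The authors reduce planted dense subgraph in both directions for $k=o(n^{1/4}\log^{-17/4}n)$, and conjecture that the true range extends to $\sqrt n$. Their analysis pays $\widetilde O(n^{-1/2})$ in total variation for each planted edge, which is why it stops near $n^{1/4}$.

We treat a class of models defined by a smoothness condition. The total influence on an edge may be any constant, so the class includes models with phase transitions. We verify the condition for ERGMs, and make no claim about the particular model of [6].

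### 2.2 Contributions

- We give reductions between Erdős–Rényi graphs and any random graph whose conditional edge probabilities are computable, smooth and typically bounded away from $0$ and $q$. No mixing, correlation decay or symmetry is assumed.
- We correct the first-order effect of the planted set without locating it. This extends the range to $k=o(\sqrt n)$ when adding dependence and to $k=o(\sqrt{n/\log n})$ when removing it.
- We deduce two-way reductions for detection and recovery of planted cliques in every ERGM. For ferromagnetic models with one dominant phase, they preserve the density asymptotically and also cover detection of planted dense subgraphs.

## 3 Proposed Reductions

Let $\mu$ have full support and write $\pi_e(x)=\mu(X_e=1\mid X_{-e}=x_{-e})$. Suppose that $\pi_e$ typically lies in $[p_-,p_+]$, where $p_+<q$. Choose a slack $\delta>0$ and put

$$p_0=p_--\delta,\qquad p_1=p_++\delta.$$

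To *refresh* a bit is to replace it with an independent $\mathrm{Bern}(q)$ bit. Refreshing with probability $r$ takes $\mathrm{Bern}(p)$ to $\mathrm{Bern}(p+r(q-p))$. In particular, it always preserves the law of a planted edge. The choices

$$r^0_e(x)=\frac{\pi_e(x)-p_0}{q-p_0},\qquad r^1_e(x)=\frac{p_1-\pi_e(x)}{q-\pi_e(x)}\tag{3.1}$$

take $\mathrm{Bern}(p_0)$ to $\mathrm{Bern}(\pi_e(x))$, and $\mathrm{Bern}(\pi_e(x))$ to $\mathrm{Bern}(p_1)$. To define $r_e^1$ on all graphs, we continue the function $t\mapsto(p_1-t)/(q-t)$ along its tangent line for $t>p_1$.

Suppose first that nothing is planted and $x\sim\mu$. Visit an edge $e$, and output its bit after refreshing it with probability $r_e^1(x)$. The output is $\mathrm{Bern}(p_1)$ whatever the other edges are. Now redraw $x_e$ from $\mathrm{Bern}(\pi_e(x))$. The graph again has law $\mu$ and is independent of the output. One sweep over the edges therefore produces an Erdős–Rényi graph. Only stationarity of the Gibbs update is used.

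When a set is planted, we see a corrupted graph $y$ in place of $x$. Using $\pi_e(y)$ can cause an error of order $k/n$ on each of the roughly $kn$ edges that meet $K$. The squared errors sum to $k^3/n$, so passing $k=n^{1/3}$ calls for a better estimate.

### 3.1 Regular Models

For a function $\varphi$ on graphs, let $D_f\varphi(x)$ be its value with $x_f=1$ minus its value with $x_f=0$. Edges are sets, so $|f\setminus e|$ counts the endpoints of $f$ outside $e$.

**Definition 1 (Smoothness).** A function $\varphi$ is *$L$-smooth at $e$* if it does not depend on $x_e$ and, for all distinct $f,g\ne e$,

$$\|D_f\varphi\|_\infty\le L\,n^{-|f\setminus e|},\qquad \|D_fD_g\varphi\|_\infty\le L\,n^{-|(f\cup g)\setminus e|}.$$

**Definition 2 (Regularity).** The law $\mu$ is *$(L,p_-,p_+,\eta)$-regular* if every $\pi_e$ is computable in polynomial time and $L$-smooth at $e$, and

$$\sum_{e\in E}\mu\big(\pi_e(X)\notin[p_-,p_+]\big)\le\eta.$$

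From now on, $\mu$ is regular and, for a constant $c>0$,

$$c\le p_-\le p_+\le q-c,\qquad 0<\delta\le c/2,\qquad 1\le k\le\sqrt n.\tag{3.2}$$

By Remark 1 in the supplement, $\pi_e$, $r_e^0$ and $r_e^1$ are all $\Lambda$-smooth at $e$, for a constant $\Lambda=\Lambda(L,c)\ge1$.

### 3.2 Definition of $\widehat\varphi$

Let $U\subseteq E\setminus\{e\}$ be the known set of edges on which planting is currently visible. That is, $y_f=\xi_f$ if $f\in U$ and $f\subseteq K$, while $y_f=x_f$ otherwise. For an endpoint $w$ of $e$, define

$$s_w(y)=\sum_{f\in U:\ w\in f}(q-y_f)\,D_f\varphi(y).$$

If $\varphi$ is $\Lambda$-smooth at $e$, then $|s_w|\le\Lambda$. A first-order expansion, made precise in Lemma B.1, gives

$$\varphi(x)\approx\varphi(y)-\rho\sum_{w\in e}\mathbf 1_K(w)\,s_w(y).$$

**Example.** *The codegree $\varphi(x)=n^{-1}\sum_zx_{uz}x_{vz}$ is $1$-smooth at $e=uv$. Take $U=E\setminus\{e\}$. Given $u\in K$ and $v\notin K$, planting changes it on average by $\rho n^{-1}\sum_{z\notin e}(q-x_{uz})x_{vz}=\rho s_u(x)$.*

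The only unknowns on the right-hand side are two membership indicators. They enter linearly, so unbiased estimates of them suffice.

**Definition 3 (Coins).** An *ideal coin supply of strength $\theta$* gives each vertex $w$ a list of $\pm1$ variables with conditional mean $\theta\mathbf 1_K(w)$. Given $K$, these variables are independent of one another and of the graph being processed. When nothing is planted, $K=\emptyset$.

Taking an unused coin $\gamma_w$ at each endpoint of $e$, we define

$$\widehat\varphi=\varphi(y)-\frac{\rho}{\theta}\sum_{w\in e}\gamma_w\,s_w(y).\tag{3.3}$$

A *corrected draw for $\varphi$* is a Bernoulli variable whose parameter is $\widehat\varphi$ clipped to $[0,1]$. A *plain draw* uses $\varphi(y)$ in place of $\widehat\varphi$. The law of a Bernoulli variable depends only on the mean of its parameter. Hence the variance of $\widehat\varphi$ costs nothing as long as no clipping occurs. For this it will suffice that

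$$\theta\ge\theta_0:=8\Lambda\rho/\delta.$$

Such weak coins can be made from the input. In an Erdős–Rényi input, we use the edges to a set of spare vertices (Lemma B.4). In a dependent input, we use the edges at one vertex of $K$, called the *anchor* (Lemma B.3). An algorithm that does not know an anchor can try all $n$ vertices.

### 3.3 The Two Sweeps

**Algorithm 1 (Adding dependence).** The input is a graph $Y$ on $n+m$ vertices and an independent sample $X\sim\mu$.

1. Make $n$ coins for each vertex of $[n]$ by Lemma B.4. Set $y=X$ and $U=\emptyset$.
2. For each $e\in E$ in turn, make a corrected draw for $r_e^0$. Set $y_e=Y_e$, and refresh $y_e$ if the draw is $1$. Add $e$ to $U$.
3. Return $y$.

**Algorithm 2 (Removing dependence).** The input is a graph $y$ on $[n]$ and a vertex $a$. Initially $U=E$. To *process* an edge $e$:

- Remove $e$ from $U$ and make a draw for $r_e^1$.
- Set $Y_e=y_e$, and refresh $Y_e$ if the draw is $1$.
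- Replace $y_e$ with a new draw for $\pi_e$.

The algorithm has three steps.

1. Process the edges at $a$ using plain draws.
2. For each $u\ne a$, turn the bit $Y_{au}$ into $2n$ coins of strength $\theta_0$ by Lemma B.3.
3. Process the remaining edges using corrected draws. Return $Y$ restricted to $[n]\setminus\{a\}$.

## 4 Error Bounds

Two questions determine how useful these algorithms are.

- Do they produce the correct law both with and without a planted set?
- What can be done with neither spare vertices nor an anchor?

Theorems 4.1 and 4.2 address the first question, and Theorem 4.3 addresses the second. Distances are in total variation. We assume (3.2), and $C$ denotes a sufficiently large constant depending only on $L$ and $c$. Under the stated hypotheses, all the algorithms run in polynomial time.

### 4.1 Adding Dependence

**Theorem 4.1 (Accuracy of Algorithm 1).** *Suppose $\delta\ge Ck/\sqrt n$. There is $m=O(n/\delta^2)$ with the following properties.*

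1. *If $Y\sim G(n+m,p_0)$, the law of the output is within $\eta$ of $\mu$.*
2. *If $(K,Y)\sim\mathrm{Pl}(G(n+m,p_0))$, the joint law of $K\cap[n]$ and the output is within $\eta+Ck/\sqrt{\delta n}$ of $\mathrm{Pl}(\mu)$.*

The term $\eta$ accounts for atypical conditional probabilities. The other term accounts for the Taylor remainder and for imperfect coins. It vanishes for every $k=o(\sqrt n)$, provided $\delta$ is fixed or tends to zero slowly enough.

### 4.2 Removing Dependence

**Theorem 4.2 (Accuracy of Algorithm 2).** *Suppose $\delta\ge Ck\sqrt{\log n/n}$, and fix any $a\in[n]$.*

1. *If the input has law $\mu$, the law of the output is within $\eta$ of $G(n-1,p_1)$.*
2. *If the input is drawn from $\mathrm{Pl}(\mu)$ conditioned on $a\in K$, the joint law of $K\setminus\{a\}$ and the output is within $\eta+Ck/\sqrt{\delta n}$ of $\mathrm{Pl}(G(n-1,p_1))$.*

The first statement holds for every $a$, so trying all anchors does not create false detections. The factor $\sqrt{\log n}$ comes from expanding one bit into $2n$ coins.

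For smaller planted sets, coins are unnecessary. We then obtain single-call reductions on a fixed vertex set, the form used in [6].

**Theorem 4.3 (Accuracy of plain sweeps).** *Run both algorithms with plain draws only, with $m=0$, and returning the graph on all of $[n]$. They map $G(n,p_0)$ to $\mu$, and $\mu$ to $G(n,p_1)$, with error at most $\eta$. They map the corresponding planted laws to one another with error at most $\eta+C\sqrt{k^3/(\delta n)}$.*

Each proof compares the algorithm with an ideal sweep that can see the overwritten edges. We compute relative entropy under the ideal law. Under that law the background graph is independent of $K$, so the randomness of the planting supplies all the concentration we need.

## 5 Exponential Random Graphs

For a ferromagnetic ERGM, let

$$\Phi(p)=\sum_j\beta_jp^{e_j}+\tfrac12\mathsf H(p),$$

where $\mathsf H$ is binary entropy in nats. We say that the model has *one dominant phase $p^*$* if $p^*$ is the unique global maximizer of $\Phi$. Other local maxima are allowed, as occurs at low temperature. The critical case $\Phi''(p^*)=0$ is also allowed.

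**Theorem 5.1 (Reductions for ERGMs).** *Let $\mu_n$ be any ERGM, let $q=1$, and let $k\to\infty$. There are constants $0<p_0<p_1<1$ for which the following hold.*

1. *If $k=o(\sqrt n)$, a polynomial-time detector for background $\mu_n$ gives one for background $G(n_0,p_0)$, where $n_0=\Theta(n)$. The new detector uses one sample from $\mu_n$.*
2. *If $k=o(\sqrt{n/\log n})$, a polynomial-time detector for background $G(n_1,p_1)$ gives one for background $\mu_n$, where $n_1=\lfloor (n-1)/\lceil20\log n\rceil\rfloor$.*
3. *If also $k/\log n\to\infty$, both statements hold for recovery, with $n_1=n-1$.*

*Suppose further that the model is ferromagnetic with one dominant phase $p^*$. Then statements 1 and 2 hold for every fixed $q\in(p^*,1]$. In all three statements, $p_0$ and $p_1$ may be any constants with $0<p_0<p^*<p_1<q$. One may also choose sequences $p_0,p_1\to p^*$, with $n_0/n\to\infty$ as slowly as desired.*

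Since $\rho$ is unchanged, both directions preserve the exponent $\alpha$ in $k=n^{\alpha+o(1)}$ for every $\alpha<1/2$.

The sample from $\mu_n$ is independent of the input, so a best value of it can be fixed as advice. Consequently, if the planted clique conjecture holds for polynomial-size circuits at every constant density, then detection with $k=o(\sqrt n)$ is hard in every ERGM. No advice is needed when the model can be sampled efficiently, as in [3, 9]. Statement 2 never needs a sampler.

## 6 Conclusion

We have shown that the dependence in an exponential random graph can be added or removed while preserving a planted set of any size up to nearly $\sqrt n$. The argument uses only smoothness and boundedness of the conditional edge probabilities.

Some losses remain. Beyond $k=n^{1/3}$, removing dependence takes several calls to the Erdős–Rényi algorithm and loses logarithmic factors. Without a single dominant density, the two Erdős–Rényi models have different constant densities. Removing these losses and treating sparse backgrounds are open problems.

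# Supplementary Material

Section A collects notation and two elementary observations. Section B states the lemmas behind Theorems 4.1–4.3, and Section C proves those theorems and lemmas. Sections D and E do the same for Theorem 5.1.

## A Notation and Preliminary Remarks

- $x$: the current background graph, which the algorithm does not see in full.
- $y$: the graph $x$ with $x_f$ replaced by the *mark* $\xi_f$ whenever $f\in U$ and $f\subseteq K$.
- $C$: a constant depending only on $L$ and $c$, which may change between occurrences.
- $h$: Hellinger distance, with $h^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. It is a metric, it does not increase under Markov kernels, and it satisfies $d_{TV}\le h$ and $h^2\le\min(2,\chi^2)$. Its square is jointly convex and subadditive over products.

**Remark 1.** Let $\varphi$ be $L$-smooth at $e$. Let $\psi:\mathbb R\to\mathbb R$ have a derivative that is bounded by $A$ and $A$-Lipschitz. Then $\psi\circ\varphi$ is $A(L+L^2)$-smooth at $e$. To see this, write

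$$D_f(\psi\circ\varphi)(x)=D_f\varphi(x)\int_0^1\psi'\big((1-t)\varphi(x^{f\to0})+t\varphi(x^{f\to1})\big)\,dt.$$

Changing $x_g$ changes the first factor by at most $\|D_fD_g\varphi\|_\infty$, and the integral by at most $A\|D_g\varphi\|_\infty$. The claim follows from $|f\setminus e|+|g\setminus e|\ge|(f\cup g)\setminus e|$. Since $q-p_0\ge q-p_1\ge c/2$, this applies to both functions in (3.1) and gives $\Lambda$.

**Remark 2.** Call a state *good for $e$* if

$$\pi_e(x)\in[p_-,p_+]\qquad\text{and}\qquad |K|\le\frac{\delta n}{12\Lambda}.$$

By Markov's inequality, the second condition fails with probability at most $Ck/(\delta n)$. This remains true given $a\in K$.

Let $\varphi\in\{\pi_e,r^0_e,r^1_e\}$. In a good state, (3.2) gives $\varphi(x)\in[\delta,1-\delta]$. Lemma B.1(a) below gives $|\varphi(y)-\varphi(x)|\le\delta/4$. If $\theta\ge\theta_0$, the correction in (3.3) has absolute value at most $2\Lambda\rho/\theta\le\delta/4$. So no clipping occurs.

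Given the state, a draw is therefore Bernoulli with parameter $\varphi(x)+\Delta\in[\delta/2,1-\delta/2]$. For a plain draw, and for a corrected draw with ideal coins, the errors are respectively

$$\Delta_{\rm plain}=\varphi(y)-\varphi(x),\qquad \Delta_{\rm corr}=\varphi(y)-\varphi(x)-\rho\sum_{w\in e\cap K}s_w(y).$$

Both vanish when $K=\emptyset$. Bounding relative entropy by $\chi^2$ gives

$$\mathrm{KL}\big(\mathrm{Bern}(\varphi(x))\,\big\|\,\mathrm{Bern}(\varphi(x)+\Delta)\big)\le4\Delta^2/\delta.\tag{A.1}$$

## B Reduction Results

Theorems 4.1–4.3 follow from four lemmas.

**Lemma B.1 (Truncation error).** *Fix a graph $x$, a set $U\subseteq E\setminus\{e\}$, and a function $\varphi$ that is $\Lambda$-smooth at $e$. Put $t=|K|/n$.*

*(a) For all $K$ and $\xi$, we have $|\Delta_{\rm plain}|\le\Lambda(|e\cap K|\,t+t^2)\le3\Lambda t$.*

*(b) If $K$ and $\xi$ are drawn as in (1.1) and $1\le k\le\sqrt n$, then*

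$$\mathbb E\,\Delta_{\rm plain}^2\le C\rho^3,\qquad \mathbb E\,\Delta_{\rm corr}^2\le C\rho^2/n.$$

**Lemma B.2 (Comparison of processes).** *Let $P$ and $Q$ be the laws of two finite processes with the same initial law and with history-dependent step kernels $P_j$ and $Q_j$. For each $j$, let $G_j$ be a set of histories before step $j$. Then*

$$d_{TV}(P,Q)\le P\Big(\bigcup_jG_j^c\Big)+\Big(2\sum_j\mathbb E_P\big[\mathbf 1_{G_j}\mathrm{KL}(P_j\|Q_j)\big]\Big)^{1/2}.$$

**Lemma B.3 (Coins from one bit).** *Suppose $\theta\sqrt{n\log n}\le1/C$. There is a polynomial-time Markov kernel from $\{0,1\}$ to $\{\pm1\}^{2n}$ that maps $\mathrm{Bern}(p_1)$ exactly to the uniform law. It maps $\mathrm{Bern}(q)$ to within $4n^{-4}$ of the product law with means $\theta$.*

**Lemma B.4 (Coins from spare vertices).** *Suppose $\delta\ge Ck/\sqrt n$. There are $m=O(n/\delta^2)$, a computable $\theta\ge\theta_0$, and a polynomial-time procedure that makes $n$ coins for each vertex of $[n]$ from its edges to $m$ spare vertices.*

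*Under $G(n+m,p_0)$, the supply is ideal. Under $\mathrm{Pl}(G(n+m,p_0))$, the joint law of $K\cap[n]$, the graph on $[n]$ and the coins is within $Ck/\sqrt n$ of the corresponding law with an ideal supply of strength $\theta$.*

## C Proofs of Reduction Results

### C.1 Proof of Theorem 4.1

**Part 1: The Ideal Process.** By Lemma B.4, we may use ideal coins at a cost of $Ck/\sqrt n$ in the planted case and at no cost otherwise. Write $K$ for $K\cap[n]$.

The ideal process starts from independent $K$, $\xi$ and $x=X\sim\mu$. At edge $e$, it redraws $x_e\sim\mathrm{Bern}(\pi_e(x))$ and adds $e$ to $U$. It defines $y$ as in Section A. Gibbs updates preserve $\mu$, so at every time $x\sim\mu$ independently of $(K,\xi)$. At the end $U=E$, and hence $(K,y)\sim\mathrm{Pl}(\mu)$.

**Part 2: The Algorithm on the Same State Space.** If $e\subseteq K$, the bit written by Algorithm 1 is $\mathrm{Bern}(q)$ independently of the past, whether or not it is refreshed. We may call this bit $\xi_e$ and regard it as drawn in advance. At this step we also generate a hidden bit $x_e\sim\mathrm{Bern}(\pi_e(x))$, which the algorithm never uses. Such steps agree exactly with the ideal process.

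If $e\not\subseteq K$, put $x_e=y_e$. The algorithm obtains this bit by refreshing an independent $\mathrm{Bern}(p_0)$ bit according to a corrected draw. In a good state, the ideal step can be performed in the same way, with a $\mathrm{Bern}(r_e^0(x))$ draw. By data processing and (A.1), the relative entropy between the two step kernels is at most $4\Delta_{\rm corr}^2/\delta$.

**Part 3: Summing the Errors.** Under the ideal law, we can condition on $x$ and apply Lemma B.1(b). The expected relative entropies in good states sum to at most

$$n^2\cdot\frac{C\rho^2}{\delta n}=\frac{Ck^2}{\delta n}.\tag{C.1}$$

By stationarity and Remark 2, the ideal process meets a state that is not good with probability at most $\eta+Ck/(\delta n)$. Since $\delta n\ge1$, Lemma B.2 proves the planted statement.

When $K=\emptyset$, every $\Delta_{\rm corr}$ is zero and the size condition always holds. Only the term $\eta$ remains. ∎

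### C.2 Proof of Theorem 4.2

**Part 1: The Ideal Process.** The ideal process starts from independent $K$, $\xi$ and $x=X\sim\mu$, with $K$ conditioned to contain $a$ in the planted case. It visits the edges in the same order as Algorithm 2. At edge $e$, it produces $Y_e$ as follows.

- If $\pi_e(x)\in[p_-,p_+]$, it copies $y_e$ and refreshes the copy with probability $r_e^1(x)$.
- Otherwise, it draws $Y_e$ independently, with parameter $q$ if $e\subseteq K$ and $p_1$ if not.

It then redraws $x_e\sim\mathrm{Bern}(\pi_e(x))$ independently, sets $y_e=x_e$, and removes $e$ from $U$.

We claim that the following holds at all times, given $K$. The graph $x$, the marks of the unprocessed edges and the individual outputs so far are mutually independent. Moreover, $x\sim\mu$, those marks are independent $\mathrm{Bern}(q)$ bits, and each output is $\mathrm{Bern}(q)$ inside $K$ and $\mathrm{Bern}(p_1)$ elsewhere.

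The claim holds initially. For the induction step, condition on $K$, on $x_{-e}$, on the earlier outputs, and on the marks of the other unprocessed edges.

- If $e\subseteq K$, then $y_e=\xi_e\sim\mathrm{Bern}(q)$, so $Y_e\sim\mathrm{Bern}(q)$.
- If $e\not\subseteq K$, then $y_e=x_e\sim\mathrm{Bern}(\pi_e(x))$, so $Y_e\sim\mathrm{Bern}(p_1)$ by (3.1) or by the second rule.

In both cases, the law of $Y_e$ depends only on $K$. The new bit $x_e$ is conditionally independent of $Y_e$ and restores the law $\mu$. This proves the claim. In particular, the ideal process has exactly the output law required by the theorem.

To place Algorithm 2 on the same state space, put $x_f=X_f$ on unprocessed edges and $x_f=y_f$ on processed edges. In a good state, its step differs from the ideal one only in the parameters of two draws. These draws are conditionally independent when they are plain or use distinct ideal coins. So (A.1) bounds the relative entropy of a step by the sum of two terms.

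**Part 2: The Edges at the Anchor.** There are $2(n-1)$ plain draws. By Lemma B.1(a), each has

$$\mathbb E\Delta_{\rm plain}^2\le9\Lambda^2\,\mathbb E|K|^2/n^2\le C\rho^2.$$

Their total contribution to relative entropy is at most $Cn\rho^2/\delta=Ck^2/(\delta n)$.

Let $\eta_1$ and $\eta_2$ be the parts of the sum in Definition 2 over the edges at $a$ and over the other edges. By Lemma B.2, we may replace step 1 of the algorithm with its ideal version at a cost of $\eta_1+Ck/\sqrt{\delta n}$.

**Part 3: The Coins.** After this replacement, the bits $Y_{au}$ are independent given $K$. They are also conditionally independent of $x$ and of the remaining marks. Their laws are $\mathrm{Bern}(q)$ for $u\in K$ and $\mathrm{Bern}(p_1)$ otherwise.

The hypothesis on $\delta$ makes $\theta_0\sqrt{n\log n}=8\Lambda k\sqrt{\log n/n}/\delta$ small enough for Lemma B.3. We may therefore replace the coins with an ideal supply at a cost of at most $4n^{-3}$.

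**Part 4: The Remaining Edges.** Under the ideal law, $x$ is independent of $K$ and of the marks on $U$. Neither $e$ nor any edge of $U$ contains $a$, so conditioning on $a\in K$ does not affect $\Delta_{\rm corr}$. Thus Lemma B.1(b) applies, and the sum is bounded as in (C.1).

By Lemma B.2, this stage costs $\eta_2+Ck/\sqrt{\delta n}$. Adding the three costs proves the planted statement. When $K=\emptyset$, all the errors $\Delta$ vanish and Lemma B.3 is exact, leaving $\eta_1+\eta_2\le\eta$. ∎

### C.3 Proof of Theorem 4.3

Use the two ideal processes above, with no conditioning on $K$. By Lemma B.1(b), the bound (C.1) becomes $Cn^2\rho^3/\delta=Ck^3/(\delta n)$. We may assume $k^3\le\delta n$, since otherwise the planted statement is vacuous. The term $Ck/(\delta n)$ is then absorbed, and Lemma B.2 gives the result. The unplanted case is unchanged. ∎

### C.4 Proof of Lemma B.1

Let $\mathcal P=\{f\in U:f\subseteq K\}$. At most $|e\cap K|\,|K|$ edges of $\mathcal P$ meet $e$, and at most $|K|^2$ do not. Hence

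$$\sum_{f\in\mathcal P}n^{-|f\setminus e|}\le|e\cap K|\,t+t^2\le3t.\tag{C.2}$$

Changing the edges of $\mathcal P$ one at a time proves (a).

Let $I=\mathbf 1\{e\subseteq K\}$. Since $k\ge1$, the moments of the binomial distribution give

$$\mathbb Et^2\le C\rho^2,\qquad \mathbb E\big[|e\cap K|^2t^2\big]\le C\rho^3,\qquad \mathbb Et^4+\mathbb E[It^2]\le C\rho^4.\tag{C.3}$$

Together with (a), this proves the first bound in (b). We prove the second in three steps.

**The Remainder.** Change the edges one at a time again, and replace each resulting difference $D_f\varphi$ by its value at $x$. This gives

$$\varphi(y)-\varphi(x)=\sum_{f\in\mathcal P}(\xi_f-x_f)D_f\varphi(x)+R,\qquad |R|\le\Lambda\sum_{\substack{f,g\in\mathcal P\\ f\ne g}}n^{-|(f\cup g)\setminus e|}.$$

For $j\in\{2,3,4\}$, at most $C|K|^j$ pairs have $|(f\cup g)\setminus e|=j$. Write $e=uv$. A pair with $j=1$ must be $\{uz,vz\}$ for some $z\in K$, which requires $I=1$. Therefore $|R|\le C(t^2+It)$.

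**The Linear Term.** Edges disjoint from $e$ contribute at most $\Lambda t^2$. The other edges contribute $\sum_{w\in e}\mathbf 1_K(w)A_w$, where

$$A_w=\sum_{z\notin e:\ wz\in U}\mathbf 1_K(z)\,(\xi_{wz}-x_{wz})\,D_{wz}\varphi(x).$$

The summands are independent of one another and of $K\cap e$. Their sum has mean $\rho s_w(x)$ and variance at most $n\rho(\Lambda/n)^2$. Thus

$$\mathbb E\Big(\sum_{w\in e}\mathbf 1_K(w)\big(A_w-\rho s_w(x)\big)\Big)^2\le\frac{4\Lambda^2\rho^2}{n}.\tag{C.4}$$

**The Observed Coefficient.** It remains to compare $s_w(x)$ with $s_w(y)$. The factor $q-x_{wz}$ changes for at most $|K|$ values of $z$, which contributes at most $\Lambda t$.

For each $g\in\mathcal P$, separating the cases $z\in g$ and $z\notin g$ gives

$$\sum_{z\notin e}n^{-|(\{z\}\cup g)\setminus e|}\le3n^{-|g\setminus e|}.$$

By (C.2), the changes in the factors $D_{wz}\varphi$ therefore contribute at most $9\Lambda t$. So $|s_w(y)-s_w(x)|\le10\Lambda t$.

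Altogether, $\Delta_{\rm corr}$ differs from the sum in (C.4) by at most $C(t^2+It+\rho t)$. By (C.3) and (C.4),

$$\mathbb E\Delta_{\rm corr}^2\le C(\rho^2/n+\rho^4).$$

Finally, $\rho^2\le1/n$ because $k\le\sqrt n$. ∎

### C.5 Proof of Lemma B.2

Let $S$ be the process that uses $Q_j$ on $G_j$ and $P_j$ elsewhere. By the chain rule, $\mathrm{KL}(P\|S)$ equals the sum in the statement. Pinsker's inequality gives $d_{TV}(P,S)\le(\mathrm{KL}(P\|S)/2)^{1/2}$.

The processes $S$ and $Q$ can be coupled to agree until some $G_j$ fails. Hence

$$d_{TV}(S,Q)\le S\Big(\bigcup_jG_j^c\Big)\le P\Big(\bigcup_jG_j^c\Big)+d_{TV}(P,S).$$

The triangle inequality completes the proof. ∎

### C.6 Proof of Lemma B.3

Put $M=2n$. Let $Q$ be uniform on $\{\pm1\}^M$, and let $P$ be the product law with means $\theta$. Their likelihood ratio is $\ell(\gamma)=\prod_i(1+\theta\gamma_i)$.

Let $g$ be $\ell-1$ clipped to $[-c/4,c/4]$, and put $\tilde g=g-\mathbb E_Qg$. On input $b$, the kernel samples from the density

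$$1+\frac{b-p_1}{q-p_1}\,\tilde g$$

with respect to $Q$. This is a probability density because $\mathbb E_Q\tilde g=0$ and $|\tilde g|\le c/2\le q-p_1$. It depends only on $\sum_i\gamma_i$, so it can be sampled in polynomial time.

The image of $\mathrm{Bern}(p_1)$ is $Q$, and the image of $\mathrm{Bern}(q)$ is $(1+\tilde g)Q$. Let $\mathcal B=\{|\ell-1|>c/4\}$. Since $|\mathbb E_Qg|\le\mathbb E_Q|\ell-1-g|$, we have

$$d_{TV}\big((1+\tilde g)Q,P\big)\le\mathbb E_Q|\ell-1-g|\le P(\mathcal B)+Q(\mathcal B).$$

Under either law, Hoeffding's inequality gives $|\sum_i\gamma_i|\le M\theta+3\sqrt{M\log n}$, except with probability at most $2n^{-4}$. We also have $|\log(1+z)-z|\le z^2$ for $|z|\le1/2$. Outside the exceptional event, it follows that

$$|\log\ell|\le2M\theta^2+3\theta\sqrt{M\log n}.$$

This excludes $\mathcal B$ when $\theta\sqrt{n\log n}$ is small enough in terms of $c$. ∎

### C.7 Proof of Lemma B.4

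**Construction.** Write $p=p_0$ and $\bar p=p+\rho(q-p)$. Let $m=nJ$, with $J$ chosen below. Independently for each $u\in[n]$, randomly permute the $m$ bits joining $u$ to the spare vertices. Cut this row into $n$ groups of $J$ bits. A group with sum $T$ produces a $\pm1$ coin with conditional mean

$$\mathbf 1\{T\ge Jp\}-\Pr(\mathrm{Bin}(J,p)\ge Jp).$$

Independent $\mathrm{Bern}(p)$ bits give independent coins of mean zero. This proves the unplanted statement. Independent $\mathrm{Bern}(\bar p)$ bits give independent coins of mean

$$\theta=\int_p^{\bar p}J\,\Pr\big(\mathrm{Bin}(J-1,z)=\lceil Jp\rceil-1\big)\,dz.$$

Suppose $\rho\le c/2$ and $\rho\sqrt J\le1$. Then $z\in[c/2,1-c/2]$, and the point $\lceil Jp\rceil-1$ is within $\sqrt J+2$ of the binomial mean. By Stirling's formula, the integrand is at least $c'\sqrt J$ for some $c'=c'(c)>0$. Hence $\theta\ge c'c\rho\sqrt J$.

Taking $J=\lceil(8\Lambda/(c'c\delta))^2\rceil$ gives $\theta\ge\theta_0$. The hypothesis on $\delta$ ensures both conditions on $\rho$.

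**Comparison with Independent Rows.** Let $K_0=K\cap[n]$, and let $N\sim\mathrm{Bin}(m,\rho)$ be the number of planted spare vertices. Given $(K_0,N)$, the permuted rows are independent of one another and of the graph on $[n]$. Rows outside $K_0$ consist of independent $\mathrm{Bern}(p)$ bits. A row in $K_0$ is exchangeable, and its sum has law $R_N$, where

$$R_j=\mathrm{Bin}(j,q)*\mathrm{Bin}(m-j,p).$$

The desired row, consisting of independent $\mathrm{Bern}(\bar p)$ bits, is also exchangeable. Its sum has law $\mathbb E R_{N'}$, where $N'$ is an independent copy of $N$. It therefore suffices to compare the sums.

Put $m'=\lfloor m/2\rfloor$. For $j+1\le m/2$, removing a common convolution factor gives

$$h^2(R_j,R_{j+1})\le\chi^2\big(\mathrm{Bin}(m',p)*\mathrm{Bern}(q)\,\big\|\,\mathrm{Bin}(m'+1,p)\big)=\frac{(q-p)^2}{(m'+1)p(1-p)}.$$

The equality holds because the likelihood ratio of the sum is the average of the $m'+1$ single-bit likelihood ratios. By the triangle inequality, $h^2(R_i,R_j)\le C(i-j)^2/m$ for all $i,j\le m/2$. Convexity and Markov's inequality now give

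$$\mathbb E\,h^2(R_N,\mathbb ER_{N'})\le\frac Cm\,\mathbb E(N-N')^2+4\Pr(N>m/2)\le C\rho.$$

Sum this bound over the rows in $K_0$, using that $K_0$ is independent of $N$. By Jensen's inequality, the total variation distance is at most $\sqrt{Ck\rho}\le Ck/\sqrt n$. ∎

## D Exponential Random Graph Results

In Sections D and E, constants may depend on the graphs $F_j$ and the coefficients $\beta_j$.

**Lemma D.1 (Regularity at every temperature).** *For every ERGM there are constants $L$ and $b\in(0,1/2)$ such that $\mu_n$ is $(L,b,1-b,0)$-regular for all $n$.*

**Lemma D.2 (One dominant phase).** *Let $\mu_n$ be ferromagnetic with one dominant phase $p^*$. For every fixed $\varepsilon>0$,*

$$\sum_e\mu_n\big(|\pi_e(X)-p^*|>\varepsilon\big)\le e^{-\Omega(n)}.$$

Statements like Lemma D.2 appear in [3, 9] for noncritical parameters. We include a proof that also covers the critical case. It uses the following result.

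**Theorem D.3 ([11, Theorems 3.2 and 4.1]).** *Under the hypotheses of Lemma D.2, for every fixed $\zeta>0$, with probability $1-e^{-\Omega(n^2)}$,*

$$\|X-p^*\|_\square:=n^{-2}\max_{S,T\subseteq[n]}\Big|\sum_{u\in S,\,v\in T}(X_{uv}-p^*)\Big|\le\zeta.$$

## E Proofs of Exponential Random Graph Results

### E.1 Proof of Theorem 5.1

**Part 1: Choice of Parameters.** For a general ERGM with $q=1$, apply Lemma D.1 with $c=b$ and $\delta=b/2$.

In the ferromagnetic case, given $p_0<p^*<p_1<q$, take $c=\min(p_0,q-p_1)$. Choose a constant $\delta\le c/2$ with $p_-=p_0+\delta<p^*<p_1-\delta=p_+$. Lemma D.2 makes $\eta$ exponentially small.

To obtain $p_0,p_1\to p^*$, take $p_\pm=p^*\pm\delta$ and let $\delta\to0$ sufficiently slowly. The constants $L$ and $c$ can be kept fixed.

In every case $\eta\le n^{-2}$ for large $n$. In the stated ranges of $k$, Theorems 4.1 and 4.2 apply with error $o(1)$.

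**Part 2: Detection.** For statement 1, run Algorithm 1 and apply the given detector to its output.

For statement 2, run Algorithm 2 once for each $a\in[n]$. From each output, take the subgraphs induced on $\lceil20\log n\rceil$ fixed disjoint sets of $n_1$ vertices. Apply the given detector to each subgraph and take a majority vote. Declare that a set is planted if the vote is positive for some $a$.

Under both $G(n-1,p_1)$ and its planted version, these subgraphs are independent instances. The detector eventually errs with probability at most $1/4$ on each. By Hoeffding's inequality, a vote errs with probability at most $n^{-5/2}$. The probability of a false detection is therefore at most $n(\eta+n^{-5/2})=o(1)$.

In the planted case, Theorem 4.2 shows that, given $a\in K$, run $a$ fails with probability at most some $\epsilon_n=o(1)$. Hence

$$\Pr(\text{all runs fail})\le\Pr(|K|<k/2)+\frac2k\sum_a\Pr(a\in K,\ \text{run $a$ fails})\le o(1)+2\epsilon_n.\tag{E.1}$$

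**Part 3: Recovery.** For the first direction, Theorem 4.1 lets us recover $K\cap[n]$ with probability $1-o(1)$. Add all vertices adjacent to this entire set. When $|K\cap[n]|\ge k/2$, the probability of adding a vertex outside $K$ is at most $n_0p_0^{k/2}=o(1)$.

For the second direction, apply the recovery algorithm to the output of each run $a$, and add $a$ to its answer. The argument for (E.1) shows that $K$ is one of these $n$ candidates with probability $1-o(1)$. Return the largest candidate that is a clique in the input.

It remains to check that $K$ is the unique largest clique. By Lemma D.1, $X$ can be coupled inside a copy of $G(n,1-b)$ that is independent of $K$. With probability $1-o(1)$, this copy has no clique larger than $C\log n$, and no vertex outside $K$ has more than $(1-b/2)|K|$ neighbors in $K$. Any clique containing a vertex outside $K$ then has size at most $(1-b/2)|K|+C\log n$. With probability $1-o(1)$ this is less than $|K|$, because $k/\log n\to\infty$. ∎

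### E.2 Proof of Lemma D.1

Let $F$ have $v$ vertices. Each map $V(F)\to[n]$ contributes to $n^2t(F,x)$ either zero or $n^{2-v}$ times a product of edge indicators.

Apply the differences $D_f$ for up to three distinct edges, spanning $j$ vertices in total. The contribution of a map vanishes unless its image contains all $j$ vertices. Otherwise it lies in $[0,n^{2-v}]$. At most $v^jn^{v-j}$ maps have such an image. The iterated difference of $H$ is therefore at most $Cn^{2-j}$ in absolute value.

It follows that $D_eH$ is bounded by $C$ and is $C$-smooth at $e$. It is also computable in polynomial time. Since $\pi_e=1/(1+\exp(-D_eH))$, Remark 1 completes the proof. ∎

### E.3 Proof of Lemma D.2

Fix $e=uv$ and a small $\zeta>0$. Condition on the graph $x^\circ$ induced on $[n]\setminus e$. By Theorem D.3, we may assume that $\|x^\circ-p^*\|_\square\le2\zeta$.

We use the standard counting argument. Consider an average, over placements of a fixed simple graph, of a product of edge indicators of $x^\circ$ and vertex weights in $[0,1]$. Replacing one edge indicator by $p^*$ changes the average by at most $2\zeta$. Indeed, once the other vertices are fixed, the remaining factors split into a function of each endpoint.

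Let $\tau$ be the empirical law of $(x_{uz},x_{vz})$ over $z\notin e$, and let $d$ and $d'$ be the means of its two coordinates.

**Concentration of the Two Neighborhoods.** Maps that send two or more vertices into $e$ contribute $O(1)$ to $H$. The counting argument therefore gives

$$H(x)=\mathrm{const}(x^\circ)+n\big(\Gamma(d)+\Gamma(d')\big)+O(\zeta n+1),$$

where

$$\Gamma(d)=\sum_j\beta_j\sum_{i\in V(F_j)}(p^*)^{e_j-\deg i}\,d^{\deg i}.$$

By the weighted inequality of arithmetic and geometric means,

$$(p^*)^{e_j-\deg i}d^{\deg i}\le(p^*)^{e_j}+\frac{\deg i}{e_j}\big(d^{e_j}-(p^*)^{e_j}\big).$$

Equality holds for $j=1$, and $\beta_j\ge0$ for $j\ge2$. Since $\sum_i\deg i=2e_j$, we obtain

$$\Gamma(d)-\Gamma(p^*)\le2\sum_j\beta_j\big(d^{e_j}-(p^*)^{e_j}\big).$$

The number of pairs of neighborhoods with empirical law $\tau$ is

$$\exp\big(n[\mathsf H(d)+\mathsf H(d')-\mathsf I(\tau)]+O(\log n)\big),$$

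where $\mathsf I(\tau)$ is the mutual information between the two coordinates. Compare $\tau$ with the attainable law nearest to $\tau^*=\mathrm{Bern}(p^*)^{\otimes2}$. Its conditional probability is at most

$$\exp\Big(n\big[2\Phi(d)+2\Phi(d')-4\Phi(p^*)-\mathsf I(\tau)+O(\zeta)+o(1)\big]\Big).$$

The function $2\Phi(d)+2\Phi(d')-4\Phi(p^*)-\mathsf I(\tau)$ is continuous and nonpositive, and vanishes only at $\tau^*$. There are polynomially many attainable laws. So for any $\varepsilon'>0$, choosing $\zeta$ small enough gives $\|\tau-\tau^*\|_1\le\varepsilon'$, except with probability $e^{-\Omega(n)}$.

**The Conditional Edge Probability.** Up to $O(1/n)$, the maps contributing to $D_eH$ send one oriented edge of $F_j$ to $(u,v)$ and all other vertices outside $e$. On the event above, the counting argument gives

$$D_eH(x)=2\sum_j\beta_je_j(p^*)^{e_j-1}+O(\varepsilon'+\zeta+1/n).$$

The maximizer $p^*$ lies in $(0,1)$, because entropy has infinite slope at the endpoints. The equation $\Phi'(p^*)=0$ says that the main term equals $\log(p^*/(1-p^*))$. Thus $|\pi_e(x)-p^*|\le\varepsilon$ when $\varepsilon'$ and $\zeta$ are small enough and $n$ is large. Summing the failure probabilities over $e$ proves the lemma. ∎
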